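# Dictionaries are as efficient as pencils of subspaces at small tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dictionary of $M$ atoms in $\mathbb{R}^N$ offers at most $\binom MK$ subspaces for $K$-sparse approximation. These subspaces are tied together by the atoms they share, and we ask what these ties cost.**

**Fix $N$ and $2\le K\le N-1$, let the data be uniform in the unit ball of a norm, and let the tolerance $\tau$ tend to $0$. For any error norm and any prescribed probability of success, we prove that the smallest dictionary satisfies $\binom MK\le(1+o(1))\,n$. Here $n$ is the number of $K$-dimensional subspaces needed when they are chosen freely among those containing a fixed subspace of dimension $K-1$ (a pencil).**

**When $K=N-1$, both norms are Euclidean and every datum must be approximated, nothing is lost asymptotically even against arbitrary families of subspaces. The smallest dictionary then has**

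$$M\sim\Big(\frac{\pi\,(N-1)!}{2\tau}\Big)^{1/(N-1)}$$

**atoms. For the other values of $K$, we narrow the gap between the known Euclidean bounds as $\tau\to0$. The main tool is an arithmetic construction in which all $K$-subsets of a set of nodes carry nearly exact number systems at once.**

***Index Terms*—sparsest approximation, dictionary design, average performance in approximation, covering by zones, divided differences.**

## I. The cost of sharing atoms

Let $A\in\mathbb{R}^{N\times M}$ be a dictionary of rank $N$, and let $\|.\|$ and $f_d$ be two norms. Throughout, $2\le K\le N-1$ and $c\stackrel{\text{def}}{=}N-K$. The datum $d$ is uniform in the unit ball $D$ of $f_d$. (For a ball of radius $\theta$, replace $\tau$ by $\tau/\theta$.) The sparsest approximation of $d$ at tolerance $\tau$ uses at most $K$ atoms exactly when

$$\sigma_A(d)\stackrel{\text{def}}{=}\min_{\ell_0(u)\le K}\|Au-d\|\le\tau .$$

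In their Average Performance in Approximation (APA) methodology, Malgouyres and Nikolova [8] show that for a fixed dictionary

$$\mathbb{P}(\sigma_A(d)\le\tau)=C_K\tau^{c}+o(\tau^c), \tag{1}$$

where $C_K$ is a sum over the $K$-dimensional subspaces spanned by atoms. To first order, each subspace contributes as if it had been placed independently of the others.

Yet a dictionary has only $NM$ parameters with which to place up to $\binom MK$ subspaces. When the probability is no longer small, and overlaps matter, *can these subspaces still be placed as well as free ones?*

For $0<p\le1$, we compare three numbers.

- $M_K(\tau,p)$ is the least size of a dictionary with $\mathbb{P}(\sigma_A(d)\le\tau)\ge p$.
- $n_K(\tau,p)$ is the least number of $K$-dimensional subspaces whose union is within $\tau$ of $d$ with probability at least $p$.
- $n_W(\tau,p)$ is the same minimum when all the subspaces must contain a given subspace $W$ of dimension $K-1$. We call such a family a *pencil*.

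The sets involved are closed, so $p=1$ means that all of $D$ is approximated. This is the worst-case viewpoint of Nonlinear Approximation (NA). Clearly,

$$n_K(\tau,p)\le\binom{M_K(\tau,p)}{K}. \tag{2}$$

Both $n_K$ and $n_W$ have order $\tau^{-c}$. Indeed, one subspace serves a probability $O(\tau^c)$, and a net of the lines of $\mathbb{R}^N/W$ gives a pencil of size $O(\tau^{-c})$ serving all of $D$. Our question concerns the constant.

## II. Main results

All limits are taken as $\tau\to0$, with the other parameters fixed.

*Theorem 1:* For any two norms $\|.\|$ and $f_d$, any $p\in(0,1]$ and any subspace $W$ of dimension $K-1$,

$$\limsup\ \tau^c\binom{M_K(\tau,p)}{K}\ \le\ \liminf\ \tau^c\,n_W(\tau,p).$$

A pencil is an arbitrary codebook of lines in $\mathbb{R}^N/W$. Thus $M$ atoms asymptotically do the work of the best such codebook with $\binom MK$ unrelated codewords. For hyperplanes, covering theorems supply a converse.

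*Theorem 2:* Let $K=N-1$.

(a) If both norms are the Euclidean norm, then

$$\binom{M_{N-1}(\tau,1)}{N-1}\ \sim\ n_{N-1}(\tau,1)\ \sim\ \frac{\pi}{2\tau}.$$

(b) If $f_d=\|.\|$ is an arbitrary norm, every limit point of $\tau\binom{M_{N-1}(\tau,1)}{N-1}$ lies in $[1,2]$.

For $N=3$, part (a) says that the great circles joining $M$ suitable points pass within $(1+o(1))\pi/M^2$ of every point of the unit sphere. No family of $\binom M2$ great circles does asymptotically better.

Let $\omega_k$ be the volume of the Euclidean unit ball of $\mathbb{R}^k$. Let $\vartheta_c$ be the least density of a covering of $\mathbb{R}^c$ by equal balls.

*Theorem 3:* If both norms are the Euclidean norm, every limit point of $\tau^c\binom{M_K(\tau,1)}{K}$ lies between

$$\frac{N\omega_N}{K\omega_K\,\omega_c}\qquad\text{and}\qquad\vartheta_c\,\frac{(c+1)\,\omega_{c+1}}{2\,\omega_c}.$$

The lower bound is the usual volume bound. The upper bound is new, and Section V compares it with earlier ones.

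The proof of Theorem 1 has three ingredients.

(i) Atoms placed very close to $W$ span subspaces close to a pencil. The members of this pencil are described by divided differences (Lemma 2).

(ii) We attach an arithmetic progression to each of $L$ nodes. For *every* choice of $K$ nodes, the divided differences fill a long stretch of a translate of $\mathbb{Z}$ with almost no waste. The $\binom LK$ translates can be prescribed independently, to any accuracy (Proposition 1).

(iii) We use these translates to reproduce, periodically and at a fine scale, the local patterns of an optimal pencil (Section IV-B).

## III. Simultaneous number systems

Given distinct real nodes $x_1,\dots,x_L$ and $b\in S\subset\{1,\dots,L\}$, put

$$\lambda_b^S\stackrel{\text{def}}{=}\prod_{a\in S\setminus\{b\}}\frac1{x_b-x_a}.$$

Let $\mathcal S$ be the set of $K$-element subsets of $\{1,\dots,L\}$. By Lagrange interpolation, for $S\in\mathcal S$,

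$$\sum_{b\in S}\lambda_b^Sx_b^l=\begin{cases}0,&0\le l\le K-2,\\1,&l=K-1.\end{cases} \tag{3}$$

*Proposition 1:* Let $L\ge K$, $R\ge0$ and $0<\varepsilon<1$. There exist nodes $x_1<\dots<x_L$ and a positive integer $\nu_0$ with the following properties.

(a) For any reals $(\alpha_S)_{S\in\mathcal S}$, there are reals $o_1,\dots,o_L$ such that

$$\operatorname{dist}\Big(\sum_{b\in S}\lambda_b^So_b-\alpha_S,\ \mathbb{Z}\Big)\le\varepsilon,\qquad\forall S\in\mathcal S.$$

(b) For every sufficiently large multiple $\nu$ of $\nu_0$, there are reals $s_1,\dots,s_L$ as follows. Let $S\in\mathcal S$, $(g_b)\in[-R,R]^S$ and $z\in\mathbb{Z}$ satisfy $|z\nu^{-K}-g_{\max S}|\le\frac12+\varepsilon$. Then

$$z=\sum_{b\in S}\lambda_b^Ss_b\,i_b\quad\text{for some integers }i_b\text{ with }\ \Big|\frac{i_b}\nu-g_b\Big|\le\frac12+2\varepsilon .$$

In (b), about $\nu^K$ consecutive integers are written with $K$ digits, each taking about $\nu$ values. The same $s_1,\dots,s_L$ serve all the sets $S$.

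### A. Prescribing greatest common divisors

We write $v_q$ for the valuation at a prime $q$. The next proof ends with the classical sieve for coprime integers.

*Lemma 1:* Let $\mathcal L_1,\dots,\mathcal L_T$ be finitely generated subgroups of $\mathbb{Q}^L$, of the same rank $k\ge2$ and with pairwise different spans. Let $\gamma_1,\dots,\gamma_T$, $\beta_1,\dots,\beta_L$ and $\eta$ be positive. There exist $t\in\mathbb{Q}^L$ and $\kappa>0$ such that, for all $b$ and $j$,

$$\kappa\beta_b\le t_b\le2\kappa\beta_b,\qquad\langle t,\mathcal L_j\rangle=\delta_j\mathbb{Z}\ \text{ with }\ \gamma_j\le\delta_j\le(1+\eta)\gamma_j.$$

*Proof:* After scaling the $\mathcal L_j$ and $\gamma_j$ by a common integer, we may assume $\mathcal L_j\subset\mathbb{Z}^L$. For $t\in\mathbb{Z}^L$, let $\delta_j(t)\ge0$ generate $\langle t,\mathcal L_j\rangle$. Fix $t^*$ such that every $\delta_j^*=\delta_j(t^*)$ is positive.

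Fix an integer $q_0\ge4T$ exceeding all the $\delta_j^*$. We take it so large that, modulo any prime $q>q_0$, the $\mathcal L_j$ reduce to distinct $k$-dimensional subspaces of $\mathbb{F}_q^L$. This only excludes the prime factors of finitely many nonzero minors.

For a large integer $X$, the prime number theorem gives distinct primes $q_j>q_0$ with $q_j\delta_j^*/X\in[\gamma_j,(1+\eta)\gamma_j]$. It suffices to find an integer vector $t$ in some box $\prod_b[\kappa\beta_b,2\kappa\beta_b]$ with $\delta_j(t)=q_j\delta_j^*$ for all $j$. The vector $t/X$ then has the required properties. We treat three kinds of primes.

*Primes $q\le q_0$.* A congruence $t\equiv t^*$ modulo a high power of $q$ ensures $v_q(\delta_j(t))=v_q(\delta_j^*)$ for all $j$.

*The prime $q=q_j$.* The annihilator of $\mathcal L_j$ in $\mathbb{F}_q^L$ meets each of the other annihilators in a proper subspace. Fewer than $q$ proper subspaces cannot cover it. So some $t$ has $q\mid\delta_j(t)$ and $q\nmid\delta_{j'}(t)$ for all $j'\ne j$. If $q^2\mid\delta_j(t)$, replace $t$ by $t+qt'$, where $q\nmid\delta_j(t')$. The valuations at $q$ are now correct, and they depend only on $t$ modulo $q^2$.

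*The remaining primes.* By the Chinese remainder theorem, the preceding conditions hold on a residue class modulo an integer $P$, whose prime factors are those already treated. Draw $t$ uniformly from the part of this class that lies in the box.

For large $\kappa$, the coordinates of $t$ are independent, and each is uniform on at least $n_0\ge c_1\kappa$ consecutive terms of a progression of difference $P$. Also $\delta_j(t)\le c_2\kappa$. The positive constants $c_1,c_2$ do not depend on $\kappa$.

If $q\nmid P$, the condition $q\mid\delta_j(t)$ imposes at least two independent linear equations modulo $q$. They determine two coordinates modulo $q$ in terms of the others, so their probability is at most $(1/q+1/n_0)^2$. Likewise, $\delta_j(t)=0$ has probability at most $n_0^{-2}$. Summing over $j$ and $q_0<q\le c_2\kappa$, the probability of failure is at most

$$\frac{2T}{q_0}+\frac{T(2c_2\kappa+1)}{n_0^2}.$$

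This is less than $1$ for large $\kappa$. ∎

### B. Proof of Proposition 1

Let $H$ be large and $\eta=H^{-1/2}$. The constants in $O(\eta)$ depend only on $K$ and $R$.

*(i) The nodes.* Put $Z=L!$. By the Chinese remainder theorem, we can choose positive integers $x_1,x_2,\dots,x_L$ successively so that:

- $x_b\ge H\prod_{a<b}x_a$;
- $x_b\equiv Z^b\pmod{Z^{b+1}}$;
- if a prime $q>L$ divides the difference of two earlier nodes, then $x_b$ is incongruent modulo $q$ to every earlier node.

For a prime $q\le L$, the second condition gives

$$v_q(x_b-x_a)=\min(a,b)\,v_q(Z),\qquad a\ne b. \tag{4}$$

A prime $q>L$ divides at most one of the differences $x_b-x_a$ with $a<b$. To see this, suppose it divides two, and let $b$ be the largest index involved. Then $q$ divides some $x_b-x_a$ and also a difference of two nodes preceding $x_b$. This contradicts the third condition.

*(ii) Proof of (a).* Let $S\ne S'$ in $\mathcal S$ have the same minimum $b$. Suppose that the largest element $a$ of their symmetric difference is in $S'$. Then

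$$\frac{|\lambda_b^S|}{|\lambda_b^{S'}|}\ge\frac{x_a-x_b}{\prod_{a'<a}x_{a'}}\ge H-1.$$

We choose $o_L,\dots,o_1$ in this order. At stage $b$, start from $o_b=0$ and go through the sets $S$ with minimum $b$, by increasing $|\lambda_b^S|$. For each of them, change $o_b$ by at most $1/(2|\lambda_b^S|)$ so that its sum belongs to $\alpha_S+\mathbb{Z}$.

The later changes of $o_b$ move this sum by at most $\frac12\sum_{j\ge1}(H-1)^{-j}$, which is less than $\varepsilon$ for large $H$. The later stages do not affect it. This proves (a).

*(iii) Nearly diagonal matrices.* We shall build vectors $t^0,\dots,t^{K-1}\in\mathbb{Q}^L$. The last one is $t_b^{K-1}=x_b^{K-1}$. For $l\le K-2$, we call $t^l$ *admissible* if, for some $\kappa_l>0$,

$$\kappa_l\,x_b^{l-1/2}\le t_b^l\le2\kappa_l\,x_b^{l-1/2},\qquad\forall b.$$

For $S=\{b_0<\dots<b_{k-1}\}$ with $k\le K$, define

$$U_{lj}^S=t_{b_j}^l\lambda_{b_j}^S,\qquad0\le l,j<k.$$

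The growth of the nodes gives $|\lambda_{b_j}^S|=(1+O(\eta))\,x_{b_j}^{-j}\prod_{i>j}x_{b_i}^{-1}$. When $j$ increases by one, the quantity $x_{b_j}^{\beta-j}\prod_{i>j}x_{b_i}^{-1}$ is multiplied by $(x_{b_{j+1}}/x_{b_j})^{\beta-j}$. Take $\beta=l-\frac12$ for an admissible row, and $\beta=K-1$ for the last row. We obtain

$$|U_{lj}^S|=O(\eta)\,|U_{ll}^S|\quad(j\ne l),\qquad U_{K-1,K-1}^S=1+O(\eta)\quad(k=K). \tag{5}$$

For large $H$, these matrices are strictly diagonally dominant. In particular:

(∗) If $t^0,\dots,t^{k-1}$ are admissible, their restrictions to any $k$ indices are linearly independent.

*(iv) The first row.* Let $\Delta_b$ be the largest positive divisor of $\prod_{a\ne b}(x_b-x_a)$ that is coprime to $Z$. Put

$$t_b^0=q_b\,Z^{(K-1)b}\Delta_b,$$

where the $q_b>x_L$ are distinct primes chosen so that $t^0$ is admissible. Such primes exist when $\kappa_0$ is large.

We claim that, for every $S\in\mathcal S$, the numbers $t_b^0\lambda_b^S$ with $b\in S$ are integers with greatest common divisor $1$. For $q\le L$, (4) gives

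$$v_q(t_b^0\lambda_b^S)=v_q(Z)\sum_{a\in S\setminus\{b\}}\big(b-\min(a,b)\big).$$

This is nonnegative, and it vanishes for $b=\min S$. For $q>L$,

$$v_q(t_b^0\lambda_b^S)=v_q(q_b)+\sum_{a\notin S}v_q(x_b-x_a).$$

This is nonnegative, and by step (i) it is positive for at most one $b\in S$. Since $K\ge2$, the claim follows.

*(v) The other rows.* For $S\in\mathcal S$, let $\mathcal L_0^S\subset\mathbb{Q}^L$ consist of the vectors supported in $S$ whose $b$-th coordinate is in $\lambda_b^S\mathbb{Z}$ for each $b\in S$. Let $\mathcal L_l^S$ be its subgroup orthogonal to $t^0,\dots,t^{l-1}$. Define $\delta_l^S\ge0$ by $\langle t^l,\mathcal L_l^S\rangle=\delta_l^S\mathbb{Z}$. Step (iv) says that $\delta_0^S=1$.

Suppose that $1\le l\le K-2$ and that admissible $t^0,\dots,t^{l-1}$ have been chosen. By (∗), $\mathcal L_l^S$ has rank $K-l\ge2$. Also by (∗), for each $b\in S$ it contains a vector with nonzero $b$-th coordinate, since the orthogonality equations can be solved for $l$ other coordinates. Hence the span of $\mathcal L_l^S$ determines $S$.

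Lemma 1 therefore provides an admissible $t^l$ with

$$\delta_l^S=(1+O(\eta))\,|U_{l-1,l-1}^S|,\qquad\forall S\in\mathcal S. \tag{6}$$

Once all the rows are chosen, the lattice $\Lambda^S=U^S\mathbb{Z}^K$ has a triangular basis with diagonal $\delta_0^S,\dots,\delta_{K-1}^S$. By (5),

$$\prod_{l=0}^{K-1}\delta_l^S=|\det U^S|=(1+O(\eta))\prod_{l=0}^{K-2}|U_{ll}^S|.$$

Consequently, (6) also holds for $l=K-1$.

*(vi) Proof of (b).* The lattices $\Lambda^S$ are rational and have full rank. We can thus choose $\nu_0$ so that, for all $S\in\mathcal S$,

$$(m_0,\dots,m_{K-1})\in\Lambda^S\ \Longrightarrow\ \nu_0\,(m_1,\dots,m_{K-1},0)\in\Lambda^S. \tag{7}$$

For a multiple $\nu$ of $\nu_0$, set $s_b=\sum_{l=0}^{K-1}\nu^lt_b^l$.

Fix $S=\{b_0<\dots<b_{K-1}\}$, $(g_b)$ and $z$ as in (b), and drop the superscript $S$. We choose $m\in\Lambda$ one coordinate at a time. Since $\delta_0=1$, we may take $m_0=z$. Given $m_0,\dots,m_l$, the possible values of $m_{l+1}$ form a coset of $\delta_{l+1}\mathbb{Z}$. Choose one for which $w_l=m_l-\nu m_{l+1}$ satisfies

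$$|w_l-\nu U_{ll}\,g_{b_l}|\le\nu\,\delta_{l+1}/2,\qquad0\le l\le K-2. \tag{8}$$

Finally, put $w_{K-1}=m_{K-1}$.

By (7), $w\in\Lambda$. So $w=Ui$ for an integer vector $i=(i_{b_0},\dots,i_{b_{K-1}})$, and

$$\sum_{b\in S}\lambda_bs_bi_b=\sum_{l=0}^{K-1}\nu^lw_l=m_0=z.$$

It remains to bound $i$. By (8), $w_l/\nu$ is bounded independently of $\nu$ for $l\le K-2$. The last identity then shows that $w_{K-1}/\nu-z\nu^{-K}\to0$ uniformly as $\nu\to\infty$. By (5), (6) and (8), for large $\nu$,

$$\Big|\frac{w_l}{\nu U_{ll}}-g_{b_l}\Big|\le\frac12+\varepsilon+O(\eta),\qquad0\le l\le K-1.$$

By (5), the vector $(w_l/(\nu U_{ll}))_l$ is the image of $i/\nu$ under a matrix $I+O(\eta)$. Hence $|i_b/\nu-g_b|\le\frac12+\varepsilon+O(\eta)$. This proves (b), provided $H$ was taken large enough in terms of $K$, $R$ and $\varepsilon$. ∎

## IV. From number systems to dictionaries

### A. Tables and sectors

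Choose linear coordinates $d=(d',\bar d)\in\mathbb{R}^{K-1}\times\mathbb{R}^{c+1}$ in which $W=\{\bar d=0\}$. Write $\bar d=(\bar d_0,\dots,\bar d_c)$. When $\bar d_0\ne0$, we also write $\bar d=r\,(1,y)$ with $y\in\mathbb{R}^c$. Define

$$V_y\stackrel{\text{def}}{=}\{d:\bar d\in\mathbb{R}(1,y)\},\qquad\|v\|_y\stackrel{\text{def}}{=}\operatorname{dist}\big((0,(0,v)),V_y\big),$$

where distances refer to $\|.\|$. Then $\|.\|_y$ is a norm on $\mathbb{R}^c$ that depends continuously on $y$, and

$$\operatorname{dist}(d,V_{y'})=|r|\,\|y-y'\|_{y'}. \tag{9}$$

A *table* is a finite set of entries $(x,y)\in\mathbb{R}\times\mathbb{R}^c$. Its *divided differences* are the vectors $\sum_{b\in S}\lambda_b^Sy_b$ formed from $K$ entries $(x_b,y_b)_{b\in S}$ with distinct nodes. We use the notation $\sigma_A$ for any finite set of atoms, and restore full rank at the end.

*Lemma 2:* Given a table with $M$ entries and $\zeta>0$, there is a set $A$ of at most $M$ atoms such that

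$$\sigma_A(d)\le\operatorname{dist}(d,V_{y'})+\zeta$$

for every $d\in D$ and every divided difference $y'$.

*Proof:* For $\kappa>0$, associate with the entry $(x,y)$ the atom

$$\big((1,x,\dots,x^{K-2}),\ \kappa\,(x^{K-1},y)\big).$$

By (3), the span of the $K$ atoms defining $y'$ contains $(0,(1,y'))$. As $\kappa\to0$, any $K-1$ of these atoms converge to a Vandermonde basis of $W$. So this span approximates bounded subsets of $V_{y'}$ uniformly. There are finitely many divided differences and $D$ is bounded, so a small $\kappa$ works for all of them. ∎

We also need a cheap way to serve small sets of directions. Fix an integer $J\ge2$. For $0\le j\le c$ and $-J\le k<J$, the *sector* $(j,k)$ consists of the $d\in D$ for which either $\bar d=0$, or $\bar d_j\ne0$ and

$$(\bar d_i/\bar d_j)_{i\ne j}\in\Big[\frac kJ,\frac{k+1}J\Big]\times[-1,1]^{c-1}.$$

The ratios are listed by increasing $i$. The $2(c+1)J$ sectors cover $D$. The $2c$ sectors with $j\ge1$ and $k\in\{-1,0\}$ cover the complement in $D$ of

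$$G\stackrel{\text{def}}{=}\{d\in D:\bar d_0\ne0,\ \|y\|_\infty<J\}.$$

*Lemma 3:* There is a constant $C$, independent of $J$, with the following property. For all sufficiently small $\tau$ and each sector, at most $CJ^{-1/K}\tau^{-c/K}$ atoms suffice to obtain $\sigma_A\le\tau$ on that sector.

*Proof:* After permuting coordinates, we may take $j=0$. Write the box defining the sector as $y^0+\prod_{k=1}^c[0,h_k]$, so that $\prod_kh_k=2^{c-1}/J$. Since $r$ is bounded on $D$, we have $\operatorname{dist}(d,V_{y'})\le C_1\|y-y'\|_\infty$ for a constant $C_1$ independent of $J$.

Let $\nu_k=\lceil(2C_1h_k/\tau)^{1/K}\rceil$. Use the nodes $x_b=b$ for $b\in S=\{1,\dots,K\}$. At node $b$, enter all the values

$$b^{K-1}y^0+\frac1{\lambda_b^S}\big(h_k\,i_k\,\nu_k^{-b}\big)_{k=1}^c,\qquad i_k\in\{0,\dots,\nu_k-1\}.$$

By (3) and expansion in base $\nu_k$, the divided differences form a grid of the box with meshes $h_k\nu_k^{-K}\le\tau/(2C_1)$. The table has $K\prod_k\nu_k$ entries, which is within the stated bound for small $\tau$. Apply Lemma 2 with $\zeta=\tau/2$. ∎

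### B. Proof of Theorem 1

Let $\Phi=\liminf\tau^cn_W(\tau,p)$. Fix $J\ge2$ and then $\varepsilon\in(0,1)$. If $p<1$, we require

$$2\varepsilon\le\frac{1-p}{2(c+1)J}. \tag{10}$$

Repeating a good finite configuration in many small cubes is a standard device of high-resolution quantization [4]. Proposition 1 allows a dictionary to carry it out.

*(i) Cubes.* Let $\Omega=[-J,J)^c$. For an integer $R$, put $h=2J/(2R+1)$. The cubes

$$Q_g=h\big(g+[-\tfrac12,\tfrac12)^c\big),\qquad g\in\{-R,\dots,R\}^c,$$

partition $\Omega$.

Let $\rho(y)$ be the largest $r$ such that $\bar d=r(1,y)$ for some $d\in D$. This function is positive and continuous. Let $\varphi$ be the density of $(r,y)$, restricted to $\mathbb{R}\times\Omega$. Let $\bar\varphi$ be obtained by averaging $\varphi$ in $y$ over each cube.

Fix $R$ so large that $h\le1$, that $\|\varphi-\bar\varphi\|_{L^1}\le\varepsilon/2$, and that

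$$\|.\|_{y'}\le(1+\varepsilon)\|.\|_y,\qquad\rho(y')\le(1+\varepsilon)\rho(y) \tag{11}$$

whenever $y,y'\in[-J-1,J+1]^c$ and $\|y-y'\|_\infty\le2h$. Put $r_1=\sup_\Omega\rho$. Choose $r_0\in(0,\inf_\Omega\rho]$ with $\mathbb{P}(|r|<r_0)\le\varepsilon$.

*(ii) Patterns.* For arbitrarily small $\tau_1$, there is a pencil $\mathcal F$ with at most $(\Phi+\varepsilon)\tau_1^{-c}$ members that achieves probability $p$ at tolerance $\tau_1$. Let $E$ be the set of pairs $(r,y)$, with $r_0\le|r|\le r_1$ and $y\in\Omega$, such that $(0,r(1,y))$ is within $\tau_1$ of a member of $\mathcal F$.

For small $\tau_1$, we claim that there are finite sets $F_g\subset Q_g$, of total size $n\le(\Phi+2\varepsilon)\tau_1^{-c}$, such that

$$(r,y)\in E,\ y\in Q_g\quad\Longrightarrow\quad\exists f\in F_g:\ |r|\,\|y-f\|_f\le\tau_1. \tag{12}$$

Indeed, a member of $\mathcal F$ serving $(r,y)$ contains a point whose last $c+1$ coordinates are $r(1,y)+O(\tau_1)$. Since $|r|\ge r_0$, this member is some $V_f$ with $\|f-y\|_\infty\le C_2\tau_1$, where $C_2$ does not depend on $\tau_1$.

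Put in $F_g$ all $f\in Q_g$ with $V_f\in\mathcal F$. This gives (12), except possibly for $y$ within $C_2\tau_1$ of $\partial Q_g$. To serve these points, add a net of this boundary layer whose mesh is a small constant times $\tau_1$. The nets have $O(\tau_1^{1-c})$ points in total, which proves the claim.

*(iii) One subset for each pattern point.* Let $L=\lceil(K!\,(\Phi+3\varepsilon)\tau_1^{-c})^{1/K}\rceil$. We now fix $\tau_1$ so small that $L\ge K$ and

$$\binom LK\ge n+(2R+1)^c\binom{L-1}{K-1},\qquad L^K\le K!\,(\Phi+4\varepsilon)\,\tau_1^{-c}. \tag{13}$$

Each index $b\le L$ is the maximum of at most $\binom{L-1}{K-1}$ sets of $\mathcal S$. Go through the cubes. Give $Q_g$ unused indices until at least $\#F_g$ sets of $\mathcal S$ have their maximum among these indices. By (13), the indices do not run out. Assign any remaining indices arbitrarily, and let $g_b$ be the label of the cube that receives $b$.

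Each $f\in F_g$ can now be given its own set $S\in\mathcal S$ with $g_{\max S}=g$. Put $\alpha_S=f/h$ for these sets, and $\alpha_S=0$ for the others.

*(iv) The table.* Choose $0<\varepsilon'\le\varepsilon$ so that $r_1\|v\|_f\le\varepsilon\tau_1$ whenever $f\in\Omega$ and $\|v\|_\infty\le h\varepsilon'$. Apply Proposition 1 with $L$, $R$ and $\varepsilon'$. Part (a), used in each coordinate, gives $o_b\in\mathbb{R}^c$ with

$$\sum_{b\in S}\lambda_b^So_b=\alpha_S+k_S+e_S,\qquad k_S\in\mathbb{Z}^c,\quad\|e_S\|_\infty\le\varepsilon'.$$

For a large multiple $\nu$ of $\nu_0$, consider the table with entries

$$\big(x_b,\ h\nu^{-K}(o_b+s_bi)\big),\qquad1\le b\le L,\quad i\in\mathbb{Z}^c,\quad\|i/\nu-g_b\|_\infty\le\tfrac12+2\varepsilon'.$$

It has at most $L\,((1+5\varepsilon)\nu)^c$ entries.

For $y\in Q_g$, let $\Psi(y)$ be the point of $Q_g$ congruent to $\nu^Ky$ modulo $h\mathbb{Z}^c$. The map $\Psi$ is multiplication by an integer on a torus, so it preserves Lebesgue measure on each cube.

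Take $y\in Q_g$ and $f\in F_g$, and let $S$ be the set given to $f$. The vector

$$z=\frac{\nu^Ky-\Psi(y)}h-k_S$$

has integer coordinates. For large $\nu$ it satisfies $\|z\nu^{-K}-g\|_\infty\le\frac12+\varepsilon'$, uniformly in $y$. By part (b), used in each coordinate,

$$y'=h\nu^{-K}(\alpha_S+k_S+e_S+z)=y+\nu^{-K}\big(f-\Psi(y)+he_S\big)$$

is a divided difference of the table.

For large $\nu$, we have $\|y'-y\|_\infty\le h$, and hence $\|y'-f\|_\infty\le2h$. By (9) and (11), every $d\in G$ with coordinates $(r,y)$ satisfies

$$\operatorname{dist}(d,V_{y'})\le(1+\varepsilon)\,\nu^{-K}\big(|r|\,\|\Psi(y)-f\|_f+\varepsilon\tau_1\big). \tag{14}$$

*(v) The data that are served.* Put $\tau_\nu=(1+\varepsilon)(1+2\varepsilon)\tau_1\nu^{-K}$. Let $G_\nu$ be the set of $d\in G$ that lie within $\tau_\nu$ of $V_{y'}$ for some divided difference $y'$.

If $p=1$, then $(\rho(\Psi(y)),\Psi(y))\in E$ for all $y\in\Omega$. For $d\in G$, (11) gives $|r|\le\rho(y)\le(1+\varepsilon)\rho(\Psi(y))$. So (12) and (14) yield $G_\nu=G$.

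If $p<1$, then (12) and (14) show that $d\in G_\nu$ whenever $d\in G$ and $(r,\Psi(y))\in E$. The map $(r,y)\mapsto(r,\Psi(y))$ preserves the measure with density $\bar\varphi$. Therefore

$$\mathbb{P}(d\in G_\nu)\ge\mathbb{P}\big((r,y)\in E\big)-2\|\varphi-\bar\varphi\|_{L^1}\ge p-\mathbb{P}(d\notin G)-2\varepsilon.$$

*(vi) Counting atoms.* Given a small $\tau$, let $\nu$ be the least multiple of $\nu_0$ with $\tau_\nu<\tau$. Lemma 2 turns the table into atoms with $\sigma_A\le\tau$ on $G_\nu$. Add the atoms of Lemma 3 for the $2c$ sectors covering $D\setminus G$. The probability of success is now $1$ if $p=1$, and at least $p-2\varepsilon$ otherwise.

If it is still below $p$, the unserved data have probability greater than $1-p$. By (10), some sector contains unserved data of probability at least $2\varepsilon$, and we add its atoms as well. Finally, we add a basis of $\mathbb{R}^N$.

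Using (13) and $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon$, we obtain

$$\limsup\ \tau^{c/K}M_K(\tau,p)\le(1+5\varepsilon)^{2c}\big(K!\,(\Phi+4\varepsilon)\big)^{1/K}+(2c+1)\,CJ^{-1/K}.$$

Let $\varepsilon\to0$, and then $J\to\infty$. Since $\binom MK\le M^K/K!$, Theorem 1 follows. ∎

### C. Proof of Theorem 2

(a) A zone of width $2\alpha$ is the set of points of the unit sphere within spherical distance $\alpha$ of a great sphere of codimension one. Jiang and Polyanskii [6] proved that zones covering the sphere have total width at least $\pi$, in every dimension. Hence $n$ hyperplanes serving all of $D$ at a tolerance $\tau<1$ must satisfy $2n\arcsin\tau\ge\pi$.

Conversely, $n$ evenly spaced hyperplanes containing $W$ have worst-case error $\sin(\pi/(2n))$. Thus

$$n_{N-1}(\tau,1)=n_W(\tau,1)=\Big\lceil\frac{\pi}{2\arcsin\tau}\Big\rceil.$$

We conclude with (2) and Theorem 1.

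(b) Ball's plank theorem [3] implies that, if $\phi_1,\dots,\phi_n$ are linear functionals of norm one and $n\tau<1$, some $d$ in the unit ball has $|\phi_i(d)|>\tau$ for all $i$. Since $|\phi_i(d)|=\operatorname{dist}(d,\ker\phi_i)$, we get $n_{N-1}(\tau,1)\ge1/\tau$.

By Gołąb's theorem [11], the unit circle of the normed plane $\mathbb{R}^N/W$ has length at most $8$ in its own norm. Mark $n$ antipodal pairs on it, equally spaced in arc length. Every unit vector is within $2/n$ of a marked point, so $n_W(\tau,1)\le\lceil2/\tau\rceil$. Again, (2) and Theorem 1 give the result. ∎

### D. Proof of Theorem 3

The points of the unit sphere within $\tau$ of a $K$-dimensional subspace have area $(1+o(1))K\omega_K\,\omega_c\tau^c$. The whole sphere has area $N\omega_N$. Together with (2), this gives the lower bound.

The number $n_W(\tau,1)$ is the least number of balls of radius $\arcsin\tau$ that cover the projective space of $W^\perp$. This space has dimension $c$ and volume $(c+1)\omega_{c+1}/2$. Cut it into finitely many nearly flat pieces, and use on each a nearly optimal covering of $\mathbb{R}^c$. This gives

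$$\limsup\ \tau^cn_W(\tau,1)\le\vartheta_c\,\frac{(c+1)\,\omega_{c+1}}{2\,\omega_c}.$$

Theorem 1 completes the proof. ∎

## V. Comparison with earlier work

### A. Known bounds on the size of a dictionary

Approximation by free families of subspaces is studied in [2]. For dictionaries, Akçakaya and Tarokh [1] give a lower bound on the distortion by counting subspaces. Jeong and Kim [5] show that successive approximation attains the right exponent when the dictionary grows exponentially with the dimension.

The closest work is that of Mulayoff and Michaeli [9], who study $M_K(\tau,1)$ for Euclidean norms and identify the sharing of atoms as the obstacle to good upper bounds. When $K$ divides $N$ and $N\ge3K$, their upper and lower bounds differ by a factor of order $(N/K)^2\log(N/K)$. When $K$ does not divide $N$, their upper bound has the exponent $\lceil N/K\rceil-1$ in $1/\tau$, in place of $N/K-1$.

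Theorem 3 has the correct exponent for every $K$. The ratio of its two bounds is

$$\vartheta_c\,\frac{\sqrt\pi\;\Gamma(N/2)}{\Gamma((c+1)/2)\,\Gamma(K/2)}\le\vartheta_c\,e^{K/2}\Big(\frac NK\Big)^{(K-1)/2},$$

by Stirling's formula and the inequality $\Gamma'(x)/\Gamma(x)\le\log x$. Rogers' bound [10] gives $\vartheta_c=O(N\log N)$. Taking $K$-th roots, Theorem 3 determines $M_K(\tau,1)$ up to a factor

$$O\Big((N/K)^{\frac12+\frac1{2K}}\,\big(1+\log(N/K)\big)^{\frac1K}\Big),$$

with an absolute implied constant. This improvement holds as $\tau\to0$, whereas the bounds of [9] are not asymptotic.

### B. Why nearly all supports must be used

The construction of [9] takes one atom from each of $K$ sub-dictionaries, as does Lemma 3. Any such scheme uses at most $(M/K)^K$ supports, which is asymptotically a fraction $K!/K^K$ of those available.

In the setting of Theorem 2(a), the zone theorem shows that the error of such a scheme is asymptotically at least $K^K/K!$ times the optimum. This factor grows exponentially with the dimension. Proposition 1 removes it.

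### C. APA and NA

Let $K=N-1$, with Euclidean norms. If a dictionary spans $n$ hyperplanes, the constant in (1) is $C_{N-1}=2n\,\omega_{N-1}/\omega_N$. The APA asymptote reaches $1$ at $\tau=1/C_{N-1}$. The true probability reaches $1$ at the NA threshold $\tau_A=\max_D\sigma_A$.

Theorem 2(a) and its proof determine how close these two values can be. Along dictionaries with $\tau_A\to0$, the least possible value of $\liminf C_{N-1}\tau_A$ is exactly $\pi\,\omega_{N-1}/\omega_N$.

For $p<1$, define $\mu_p\in(0,1)$ by

$$\mathbb{E}\,\min\Big(1,\ \mu_p\big/\sqrt{d_1^2+d_2^2}\Big)=p.$$

The distance from $d$ to an evenly spaced pencil of $n$ hyperplanes is distributed as $\sqrt{d_1^2+d_2^2}\,\sin\psi$, where $\psi$ is independent of $d$ and uniform in $[0,\pi/(2n)]$. Theorem 1 therefore gives

$$\limsup\ \tau\binom{M_{N-1}(\tau,p)}{N-1}\le\frac\pi2\,\mu_p.$$

Kunisky [7] conjectures that evenly spaced zones cover the largest area among $n$ zones of a given width. That conjecture would make this bound the exact limit. We prove only the inequality.

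## VI. Conclusion

In fixed dimension and at small tolerance, sharing atoms costs nothing in comparison with pencils, on average or in the worst case. For Euclidean worst-case approximation by hyperplanes, it costs nothing in comparison with any family of subspaces.

Our dictionaries are very ill-conditioned, and we give no useful estimate of how small $\tau$ must be. We also do not determine the exact constant for $K<N-1$, where pencils need not be optimal. For instance, in Euclidean $\mathbb{R}^4=\mathbb{C}^2$ with $K=2$, complex lines serve the whole ball with asymptotically half as many planes as a pencil, because $\mathbb{CP}^1$ has half the area of $\mathbb{RP}^2$. We do not know whether a dictionary can match them.
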